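# Interaction Is a Computational Resource in Generative Adversarial Imitation Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial imitation learning (GAIL) can be run online, with access to the environment, or offline, from recorded data. We compare the two settings in linear kernel MDPs of horizon $H$ whose transition kernel is an unknown mixture of $d$ known simulators. The expert is arbitrary, and the learner has a planner for the simulators. In both settings, the number of demonstrations needed is only logarithmic in $d$. Online, this is achieved in polynomial time. Offline, it cannot be.

If transition probabilities can be listed, efficient offline learning takes $d^{1\pm o(1)}$ demonstrations. If the simulators can only be sampled, then under the decisional Diffie–Hellman assumption no polynomial number of demonstrations suffices, even for $d=2$. This hardness persists given an additional dataset collected beforehand by any efficient adaptive experimenter, and given $H^{1-\gamma}$ later rounds of interaction for any $\gamma>0$. It disappears with $O(H\log H)$ rounds.

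## 1 Introduction

In imitation learning, an agent sees trajectories of an expert but no rewards. GAIL (Ho and Ermon, 2016), like apprenticeship learning before it (Abbeel and Ng, 2004; Syed and Schapire, 2007), seeks a policy that matches the expert on every reward in a given set. Its online form tries out policies in the environment. Trials can be expensive or unsafe, so one would like to replace them with data recorded in advance.

Liu et al. (2021) analyzed both forms in linear kernel MDPs. With $N_1$ demonstrations and $K$ episodes, their optimistic online algorithm has regret $\widetilde O(H^2d^{3/2}K^{1/2}+KH^{3/2}dN_1^{-1/2})$. Their pessimistic offline algorithm has a comparable guarantee once the recorded data cover the expert, and the demonstrations themselves provide such coverage. This suggests that giving up interaction costs little. Worst-case results in other models point the same way (Rajaraman et al., 2020; Foster et al., 2024). These comparisons count only samples, which leaves the following question.

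> *Once running time is counted, can recorded data replace interaction in GAIL with linear function approximation?*

We show that it cannot, even when planning in any given model is easy. An offline learner has to anticipate mistakes that it has never seen, whereas an online learner can make a mistake and inspect the result. In our main example, the expert's trajectories are pseudorandom, yet one failed trajectory reveals the entire transition kernel.

**Contribution.** We prove three results.

- **Offline GAIL needs very few samples.** For mixtures of $d$ simulators, demonstrations alone give optimality gap $O(H^3\sqrt{\log d\,\log N_1/N_1})$, although estimating the kernel can take $\Omega(d)$ samples. For signed features with bounded parameter norm, the bound has no dependence on $d$.
- **Polynomial dependence on $d$ is a computational cost of being offline.** An online learner reaches the $\log d$ rate efficiently. An offline learner with $d^{1-\gamma}$ demonstrations needs $d^{\Omega(H)}$ feature evaluations. We give an efficient offline algorithm whose dependence on $d$ nearly matches this bound.
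- **With sampling access, offline GAIL is cryptographically hard.** This holds with two simulators and two actions, and under the sufficient coverage assumption of Liu et al. (2021). For $d=2$, efficient learning takes $H^{1\pm o(1)}$ rounds of interaction, and these must come after the demonstrations.

The table shows the dependence on $d$ at constant accuracy, suppressing polynomial factors in $H$.

| Setting | Computation | Demonstrations | Result |
|---|---|---|---|
| Online | efficient, sampling access | $O(\log d)$ | Theorem 4.1 |
| Offline | unbounded | $\widetilde O(\log d)$ | Theorem 4.2 |
| Offline | efficient, list access | $d^{1\pm o(1)}$ | Theorem 4.3 |
| Offline | efficient, sampling access | no polynomial suffices | Theorem 4.5 |

**Related Works.** Mixtures of simulators were studied by Modi et al. (2020), and general linear kernels by Ayoub et al. (2020). Online GAIL has since been analyzed in linear MDPs (Viano et al., 2024) and with general model classes (Li et al., 2025). Model-based offline guarantees rest on estimating the kernel (Chang et al., 2021; Uehara and Sun, 2021), and for linear kernels they are polynomial in $d$.

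Our online algorithm instantiates the value moment matching of Vemula et al. (2023), which builds on Ross and Bagnell (2012); see also Ren et al. (2024). It is the baseline for our separations, and we claim little novelty for it. Song et al. (2023) gave algorithms that gain computational efficiency by combining offline and online data. Theorem 4.5 supplies a lower bound in support of this idea.

Our statistical offline algorithm plays exponential weights against the expert's advantages, in the spirit of Syed and Schapire (2007), Moulin et al. (2025) and Joshi et al. (2025). The difficulty here is that action values are polynomials of degree up to $H$ in the parameters. We handle this by random perturbation, as in PAC-Bayesian bounds for deep networks (Neyshabur et al., 2018).

Viano et al. (2026) show a representational benefit of on-policy expert queries. Our learners never query the expert. Computational barriers are known for exploration (Kane et al., 2022; Golowich et al., 2024) and for misspecified behavior cloning (Rohatgi et al., 2025). Trade-offs between time and samples go back to Decatur et al. (1999). Our cryptographic tools are standard (ElGamal, 1985; Naor and Reingold, 1997). We know of no earlier computational separation between imitation with and without access to the environment.

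**Notations.** We write $[n]=\{1,\dots,n\}$ and $z=(s,a)$. The probability simplex is $\Delta_d$, and $\langle p,G\rangle$ is the integral of $G$ under $p$. A function is negligible, written $\mathrm{negl}(\kappa)$, if it decays faster than every inverse polynomial. Throughout, $d\ge2$.

## 2 Preliminary

### 2.1 Episodic Markov Decision Process

The state and action spaces are finite but may be exponentially large. An episode starts at a fixed state $s_1=x$. At step $h\in[H]$, the agent takes $a_h$ and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Policies may be randomized and history dependent. For a reward $r=\{r_h\}$, let $J(\pi,r)=\mathbb E_\pi\sum_h r_h(z_h)$.

### 2.2 Generative Adversarial Imitation Learning

The learner receives $N_1$ independent trajectories of an arbitrary expert $\pi^{\rm E}$. The $k$-th one visits $z^{\rm E}_{h,k}=(s^{\rm E}_{h,k},a^{\rm E}_{h,k})$ at step $h$ and ends at $s^{\rm E}_{H+1,k}$. For the reward set $\mathcal R=\{r^\mu\}$ of §2.3, put $L(\pi,\mu)=J(\pi^{\rm E},r^\mu)-J(\pi,r^\mu)$. The performance measures are those of Liu et al. (2021):
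$$
\mathrm{Regret}(K)=\max_\mu\sum_{k=1}^K L(\pi^k,\mu),\qquad \mathbf D_{\mathcal R}(\pi^{\rm E},\pi)=\max_\mu L(\pi,\mu).
$$

**Online GAIL.** After receiving the demonstrations, the learner runs policies $\pi^1,\dots,\pi^K$ in the environment. It observes trajectories but no rewards.

**Offline GAIL.** The learner cannot interact. It may receive an additional dataset collected beforehand by an experimenter, who may choose actions adaptively.

Between these settings lies a learner with few *deployments*. In one deployment, it fixes a list of policies and then receives one independent trajectory from each.

### 2.3 Linear Function Approximation

Rewards are $r_h^\mu(z)=\psi_h(z)^\top\mu_h$, where $\psi_h(z)\in\mathbb R^d$, $\|\psi_h(z)\|_2\le1$ and $\|\mu_h\|_2\le1$. Liu et al. use radius $\sqrt d$ for $\mu_h$, which rescales all gaps by $\sqrt d$.

The kernel is $P_h(s'\mid z)=\phi_h(z,s')^\top\theta_h$, with $\theta_h\in\mathbb R^d$ unknown. Write $\phi_hV(z)=\sum_{s'}\phi_h(z,s')V(s')$.

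**Assumption 2.1 (Mixture of Simulators).** Each coordinate $\phi_{h,i}(z,\cdot)$ is a probability distribution, and $\theta_h\in\Delta_d$.

Include the step in the state and use counting measure. Then such an MDP satisfies the linear kernel assumption of Liu et al. with regularity constant $1$, since for $\|y\|_2\le1$,
$$
\max_{s'}|\phi^\top y|^2\le\sum_{s'}|\phi^\top y|^2\le\|y\|_1^2\le d .
$$
Our lower bounds therefore hold within their model. Our statistical result also covers signed features.

**Assumption 2.2 (Bounded Norm).** For some $B\ge1$, we have $\|\theta_h\|_2\le B$ and $\|\phi_hV(z)\|_2\le\|V\|_\infty$ for all $h,z,V$.

### 2.4 Computational Model

Computational statements are made under Assumption 2.1. With **sampling access**, the learner can evaluate $\psi_h(z)$ and draw from $\phi_{h,i}(z,\cdot)$ for any $h,i,z$. With **list access**, it can also obtain the list of all $s'$ with $\phi_h(z,s')\ne0$, together with these vectors.

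Planning can be hard even in a known model. To separate this difficulty from learning, we give the learner a planner.

**Definition 2.3 (Planner).** A planner takes mixture weights $\theta'$, a reward in $\mathcal R$ and an accuracy $\varepsilon$. It returns a routine implementing a randomized Markov policy whose value functions in that model satisfy $\max_aQ_h(s,a)\le V_h(s)+\varepsilon$ for all $h,s$. A *strong planner* does the same for any bounded reward given as a routine.

If there are two actions and they matter at only one step, a strong planner is easy to implement: estimate both action values by simulation and take the larger.

A learner is **efficient** if it and its policies run in time polynomial in $d$, $H$, $1/\varepsilon$, the number of trajectories, and the encoding lengths of states, actions and lists. In upper bounds, oracle calls and real arithmetic have unit cost. In lower bounds, the planner is implemented explicitly and its work is counted.

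## 3 Algorithm

Our three algorithms let the discriminator control the transition model as well as the reward. Each iteration has a policy update stage, which responds to the discriminator, and a discriminator update stage, which uses one fresh demonstration. *Exponential weights* with step $\alpha$ and gains $G^k$ means $p^{k+1}\propto p^k\exp(\alpha G^k)$.

### 3.1 Interactive Model-Adversarial Planning (IMAP)

Let $n=\min\{K,N_1\}$. Start from uniform $\theta_h^1$ and $\mu^1=0$. For $k=1,\dots,n$, perform two stages.

1. **Policy update.** Obtain $\pi^k$ from the planner for $(\theta^k,\mu^k)$ with accuracy $n^{-1/2}$. Run it in the environment and observe $z_1^k,\dots,z_H^k$.
2. **Discriminator update.** For each $h$, $i$ and $z\in\{z^{\rm E}_{h,k},z_h^k\}$, draw $s'\sim\phi_{h,i}(z,\cdot)$. Simulate $\pi^k$ from $s'$ at step $h+1$ in the model $(\theta^k,\mu^k)$, and let $\widehat\varphi_h(z)_i$ be the total reward. Set
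$$
\widehat g_h^k=\widehat\varphi_h(z^{\rm E}_{h,k})-\widehat\varphi_h(z_h^k),\qquad \widehat\zeta_h^k=\psi_h(z^{\rm E}_{h,k})-\psi_h(z_h^k).
$$
Update $\theta_h^k$ by exponential weights with gains $\widehat g_h^k$ and step $\sqrt{\log d/(2nH^2)}$. With $\mathrm{Proj}$ the projection onto the unit ball, set
$$
\mu_h^{k+1}=\mathrm{Proj}\big(\mu_h^k+\widehat\zeta_h^k/(2\sqrt n)\big).\tag{1}
$$

In any remaining episodes, play the uniform mixture of $\pi^1,\dots,\pi^n$.

### 3.2 Smoothed Model-Adversarial Planning (SMAP)

This offline algorithm is not efficient. Let $\mathsf C=\log d$ under Assumption 2.1 and $\mathsf C=B^2$ under Assumption 2.2. For $N=N_1\ge3$, set
$$
\nu=\frac{H}{2\log N},\qquad \Lambda=20H^2\mathsf C\log N .
$$
The prior $p^1$ on $\omega=(\widetilde\theta_h,\widetilde\mu_h)_{h\in[H]}$ has independent components:

- $\widetilde\mu_h\sim\mathcal N(0,\frac\nu2I)$.
- Under Assumption 2.1, $\widetilde\theta_h$ is the average of $m=\lceil8H^2/\nu\rceil$ independent uniform vertices of $\Delta_d$.
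- Under Assumption 2.2, $\widetilde\theta_h\sim\mathcal N(0,\frac{\nu}{8H^2}I)$.

Let $\mathrm{clip}$ denote truncation to $[-2H,2H]$. For $k=1,\dots,N$, perform two stages.

1. **Policy update.** Set $\widetilde V^\omega_{H+1}=0$. For $h=H,\dots,1$, define
$$
\widetilde Q_h^\omega(z)=\mathrm{clip}\big(\psi_h(z)^\top\widetilde\mu_h+\phi_h\widetilde V^\omega_{h+1}(z)^\top\widetilde\theta_h\big),\qquad \widetilde V_h^\omega(s)=\widetilde Q_h^\omega(s,\pi_h^k(s)),\tag{2}
$$
where $\pi_h^k(s)$ maximizes $\mathbb E_{\omega\sim p^k}\widetilde Q_h^\omega(s,a)$ over $a$.
2. **Discriminator update.** Apply exponential weights with step $\sqrt{\Lambda/(8NH^4)}$ and gain
$$
G^k(\omega)=\sum_h\big[\widetilde Q_h^\omega(z^{\rm E}_{h,k})-\widetilde V_h^\omega(s^{\rm E}_{h,k})\big].
$$

Output the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^N$.

### 3.3 Chi-Square Model-Adversarial Planning (CMAP)

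This offline algorithm uses list access and a strong planner. Its discriminator learns the pessimistic penalty. Given $\delta\in(0,1/4]$, set
$$
R=d/\delta,\qquad n=\lceil R\log d/\delta^2\rceil,\qquad \beta=H^{1/2}\delta^{-1/4}.
$$
The algorithm uses $2n$ demonstrations.

**Initial construction.** For each $h$, we run the smoothed update of Helmbold et al. (1998). Start from the uniform $p_h^1\in\Delta_d$. For $k\le n$, put $\widehat\theta_h^k=(1-\delta)p_h^k+(\delta/d)\mathbf 1$. Apply exponential weights with step $\delta/R$ and gain vector $\phi/(\phi^\top\widehat\theta_h^k)$, where $\phi=\phi_h(z^{\rm E}_{h,k},s^{\rm E}_{h+1,k})$.

Let $\widehat P_h$ be the mixture with weights $n^{-1}\sum_k\widehat\theta_h^k$, and define
$$
\Xi_h(z)=\sum_{s':\,\phi_h(z,s')\neq0}\frac{\phi_h(z,s')\phi_h(z,s')^\top}{\widehat P_h(s'\mid z)} .
$$
Every mixture weight is at least $1/R$, so the entries of $\Xi_h(z)$ lie in $[0,R]$.

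Now start from $\mu^1=0$ and uniform distributions $W_h^1$ on $[d]^2$. For $k=1,\dots,n$, perform two stages.

1. **Policy update.** Set $b_h^k(z)=\min\{\langle W_h^k,\Xi_h(z)\rangle,2\}$ and $\widetilde r^k=r^{\mu^k}-\beta b^k$. Obtain $\pi^k$ by planning for $(\widehat P,\widetilde r^k)$ with accuracy $\delta/H$. Simulate a trajectory $(z_h^k)$ of $\pi^k$ in $\widehat P$.
2. **Discriminator update.** Apply (1) with $\widehat\zeta_h^k=\psi_h(z^{\rm E}_{h,n+k})-\psi_h(z_h^k)$. Update $W_h^k$ by exponential weights with step $\delta/(4R)$ and gain $X_h^k-(1+\delta)Y_h^k$, where
$$
X_h^k=\Xi_h(z_h^k)\,\mathbf 1\{b_h^k(z_h^k)<2\},\qquad Y_h^k=\Xi_h(z^{\rm E}_{h,n+k}).
$$

Output the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^n$.

## 4 Main Results

### 4.1 Analysis of IMAP and SMAP

**Theorem 4.1 (Regret of IMAP).** Under Assumption 2.1, with sampling access and a planner, IMAP is efficient and satisfies
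$$
\mathbb E\,\mathrm{Regret}(K)\le 9H^2K\sqrt{\frac{\log d}{\min\{K,N_1\}}}.
$$

*Proof.* See §5.1.

Thus $O(H^4\log d/\varepsilon^2)$ demonstrations and episodes give a mixed policy with expected gap at most $\varepsilon$. If computation is free, almost the same is possible without any episodes.

**Theorem 4.2 (Optimality Gap of SMAP).** Under Assumption 2.1 or 2.2, with $\mathsf C=\log d$ or $B^2$ respectively and $N_1\ge3$,
$$
\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\le30H^3\sqrt{\frac{\mathsf C\log N_1}{N_1}}.
$$

*Proof.* See §5.2.

If the simulators are distinct point masses, estimating $P_h$ in total variation takes $\Omega(d)$ samples. So offline imitation can need exponentially less data than model estimation.

### 4.2 Efficient Offline GAIL with List Access

**Theorem 4.3 (Computational Threshold).**

(i) With list access and a strong planner, CMAP is efficient and attains $\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\le\varepsilon$ from $d\log d\cdot\mathrm{poly}(H/\varepsilon)$ demonstrations.

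(ii) For every $\gamma\in(0,1)$, there are $c>0$ and $d_0$ such that the following holds whenever $d\ge d_0$ and $4\le H\le d$. There are simulators $\phi$ and a distribution over $(\theta,\psi,\pi^{\rm E})$ such that every offline learner that

- knows $\phi$,
- has at most $d^{1-\gamma}$ expert trajectories as its data, and
- evaluates $\psi$ at most $d^{cH}$ times, counting the evaluations its policy makes in an episode,

has $\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\ge1/3$. In these instances, lists have length at most $d$, there are two actions, and actions matter at only one step.

*Proof.* See §5.3 and §6.1.

Part (ii) is unconditional. A strong planner for its instances needs only polynomially many evaluations, so part (i) and Theorem 4.1 apply to them at polynomial total cost. When $H\to\infty$ and $H=d^{o(1)}$, efficient offline GAIL therefore takes $d^{1\pm o(1)}$ demonstrations at constant accuracy. Either interaction or unbounded computation reduces this to $\mathrm{poly}(H,\log d)$.

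### 4.3 Hardness of Offline GAIL with Sampling Access

**Assumption 4.4 (Decisional Diffie–Hellman).** There is a polynomial-time generator that, given $1^\kappa$, outputs a cyclic group $\mathbb G=\langle\mathsf g\rangle$ of odd prime order $q\in(2^{\kappa-1},2^\kappa)$, with efficient operations and unique encodings. For uniform $a,b,c\in\mathbb Z_q$, polynomial-size circuits distinguish $(\mathsf g^a,\mathsf g^b,\mathsf g^{ab})$ from $(\mathsf g^a,\mathsf g^b,\mathsf g^c)$ with only negligible advantage.

**Theorem 4.5 (Interaction Is Computationally Necessary).** Under Assumption 4.4, there are efficiently samplable families of instances with $d=2$, two actions and $H=\mathrm{poly}(\kappa)$ that have the following properties. The simulators, $\psi$ and a planner are public polynomial-time programs. The expert is deterministic and optimal for a known reward in $\mathcal R$.

(i) In one family, actions matter at only one step, and every dataset of trajectories satisfies the sufficient coverage assumption of Liu et al. (2021) with constant $1$. Every polynomial-time offline learner given polynomially many expert trajectories has
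$$
\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\ge\tfrac12-\mathrm{negl}(\kappa).
$$
The kernel can be recovered in polynomial time from any one trajectory that departs from the expert's choice.

(ii) For every $\gamma\in(0,1)$, there is a family in which every polynomial-time procedure of the following form has $\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\ge1-\mathrm{negl}(\kappa)$.

1. An experimenter who knows the public programs collects a dataset by fully adaptive interaction.
2. The learner receives this dataset and polynomially many demonstrations.
3. The learner makes at most $H^{1-\gamma}$ deployments and outputs $\widehat\pi$.

*Proof.* See §6.2.

IMAP solves all these instances in polynomial time. The order of the two resources therefore matters: demonstrations followed by interaction suffice, while interaction followed by demonstrations does not. Since the reward is known, part (i) also shows that offline reinforcement learning is hard in this model when the data come from an optimal policy.

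The number of deployments in part (ii) is nearly tight.

**Proposition 4.6 (Few Deployments Suffice).** Let $\varepsilon,\xi\in(0,1/2)$. With sampling access and a planner, there is an efficient learner that attains gap $\varepsilon$ with probability at least $1-\xi$. It uses $O(dH\log(H/\varepsilon))$ deployments and $\mathrm{poly}(d,H,1/\varepsilon,\log(1/\xi))$ trajectories.

*Proof.* See §5.4.

## 5 Proofs: Analysis of the Algorithms

We use three standard lemmas, proved in Appendix A.1. The first is a form of the value difference lemmas of Cai et al. (2020) and Vemula et al. (2023).

**Lemma 5.1 (Value Difference).** Let $Q_h,V_h$ be the value functions of a Markov policy in a model $(\theta',\mu')$. For every policy $\pi'$ and every $\mu$,
$$
J(\pi',r^\mu)-V_1(x)=\sum_h\mathbb E_{\pi'}\Big[Q_h(z_h)-V_h(s_h)+\psi_h(z_h)^\top(\mu_h-\mu'_h)+\phi_hV_{h+1}(z_h)^\top(\theta_h-\theta'_h)\Big].
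$$

**Lemma 5.2 (Exponential Weights).** For every distribution $p$, the quantity $\sum_{k\le n}\langle p-p^k,G^k\rangle-\mathrm{KL}(p\|p^1)/\alpha$ is at most

- (a) $\alpha nC^2/2$, if $|G^k|\le C$;
- (b) $\alpha\sum_k\langle p^k,(G^k)^2\rangle$, if $\alpha G^k\le1$.

**Lemma 5.3 (Reward Update).** Suppose $\|\widehat\zeta_h^k\|_2\le2$, and let $\zeta_h^k$ be its conditional mean given the past. Then update (1), started at zero, satisfies
$$
\mathbb E\max_\mu\sum_{k\le n}\sum_h(\mu_h-\mu_h^k)^\top\zeta_h^k\le4H\sqrt n .
$$

### 5.1 Proof of Theorem 4.1

Let $g_h^k$ and $\zeta_h^k$ be the conditional means of $\widehat g_h^k$ and $\widehat\zeta_h^k$ given the past and $\pi^k$. Apply Lemma 5.1 to the value functions of $\pi^k$ in the model $(\theta^k,\mu^k)$, once with $\pi'=\pi^{\rm E}$ and once with $\pi'=\pi^k$. In the first case, each term $Q_h-V_h$ is at most the planner accuracy $\varepsilon_{\rm pl}$. In the second, it has mean zero. Subtracting gives
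$$
L(\pi^k,\mu)\le H\varepsilon_{\rm pl}+\sum_h\Big[(\theta_h-\theta_h^k)^\top g_h^k+(\mu_h-\mu_h^k)^\top\zeta_h^k\Big].\tag{3}
$$

Since $\theta_h$ is fixed, replacing $g_h^k$ by $\widehat g_h^k$ does not change expectations. As $\|\widehat g_h^k\|_\infty\le2H$, Lemma 5.2(a) gives $\sum_k(\theta_h-\theta_h^k)^\top\widehat g_h^k\le2H\sqrt{2n\log d}$. With Lemma 5.3, we obtain
$$
\mathbb E\,\mathrm{Regret}(n)\le5H\sqrt n+2H^2\sqrt{2n\log d}\le9H^2\sqrt{n\log d}.
$$
Playing the uniform mixture afterwards gives $\mathrm{Regret}(K)=(K/n)\,\mathrm{Regret}(n)$. Each iteration uses one planner call and $2dH$ simulated rollouts, so IMAP is efficient. ∎

### 5.2 Proof of Theorem 4.2

Under Assumption 2.2, a perturbed parameter need not define a probability kernel, so errors could grow geometrically with $H$. The next lemma shows that the clipped recursion is nevertheless almost unbiased.

**Lemma 5.4 (Smoothing).** For every $\mu$, there is a distribution $p_\mu$ with $\mathrm{KL}(p_\mu\|p^1)\le\Lambda$ and the following property. For every deterministic Markov policy, the recursion (2) satisfies
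$$
\big|\mathbb E_{\omega\sim p_\mu}\widetilde Q_h^\omega(z)-Q_h(z)\big|\le H^2/N\quad\text{for all }h,z,
$$
where $Q_h$ is the policy's true action value under $r^\mu$.

*Proof.* See Appendix A.2.

The choice of $\pi^k$ ensures $\langle p^k,G^k\rangle\le0$. Since $|G^k|\le4H^2$, Lemma 5.2(a) gives, for all $\mu$ simultaneously,
$$
\sum_k\langle p_\mu,G^k\rangle\le H^2\sqrt{32\Lambda N}.
$$

Let $\overline G^k(\mu)=\sum_h[Q_h(z^{\rm E}_{h,k})-V_h(s^{\rm E}_{h,k})]$, using the true values of $\pi^k$ under $r^\mu$. By Lemma 5.4, $\overline G^k(\mu)\le\langle p_\mu,G^k\rangle+2H^3/N$.

The policy $\pi^k$ depends only on the first $k-1$ demonstrations. By Lemma 5.1, the conditional mean of $\overline G^k(\mu)$ is therefore $L(\pi^k,\mu)$. True values are linear in $\mu$, so $\overline G^k(\mu)=\sum_{j\le H}\mu_j^\top Z_j^k$, where each $Z_j^k$ is a sum of at most $H$ differences of conditional means of $\psi_j$. Thus $\|Z_j^k\|_2\le2H$. Martingale differences are orthogonal, which gives
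$$
\mathbb E\max_\mu\sum_k\big[L(\pi^k,\mu)-\overline G^k(\mu)\big]\le2H^2\sqrt N .
$$
Combining these bounds,
$$
N\,\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\le H^3\sqrt{640\,\mathsf CN\log N}+2H^3+2H^2\sqrt N\le30H^3\sqrt{\mathsf CN\log N}.\qquad∎
$$

### 5.3 Proof of Theorem 4.3(i)

Let $\chi_h(z)$ be the chi-square divergence of $P_h(\cdot\mid z)$ from $\widehat P_h(\cdot\mid z)$, and let $\overline\chi_h=\min\{\chi_h,1\}$. The matrix $W_h^\ast=\theta_h\theta_h^\top$ is a distribution on $[d]^2$, and $\langle W_h^\ast,\Xi_h(z)\rangle=1+\chi_h(z)$.

Write $\widehat J$ for values under $\widehat P$. The total variation distance between the two kernels is at most $\sqrt{\overline\chi_h}$. Coupling the trajectories therefore gives
$$
|J(\pi,r)-\widehat J(\pi,r)|\le2H\|r\|_\infty\sum_h\mathbb E_\pi\sqrt{\overline\chi_h(z_h)},\tag{4}
$$
where the expectation may be taken in either model.

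**The estimated model.** Fix $h$. The gains $G^k$ of the initial construction lie in $[0,R]^d$ and satisfy $\langle p_h^k,G^k\rangle\le1/(1-\delta)$. By Lemma 5.2(b),
$$
\sum_k\langle\theta_h,G^k\rangle\le n\,\frac{1+\delta}{1-\delta}+\frac{R\log d}\delta\le n(1+4\delta).
$$
The conditional mean of the $k$-th term is
$$
\mathbb E_{\pi^{\rm E}}\sum_{s'}\frac{P_h(s'\mid z_h)^2}{\phi_h(z_h,s')^\top\widehat\theta_h^k},
$$
which is convex in $\widehat\theta_h^k$. By Jensen's inequality,
$$
\mathbb E\,\mathbb E_{\pi^{\rm E}}\chi_h(z_h)\le4\delta.\tag{5}
$$

**The learned penalty.** Fix $h$ and drop it from the notation. Entrywise, the squared gain is at most $R(X^k+4Y^k)$. Also $\langle W^k,X^k\rangle\le2$. Lemma 5.2(b) then gives
$$
\sum_k\langle W^\ast,X^k-(1+\delta)Y^k\rangle\le\sum_k\langle W^k,X^k-Y^k\rangle+9\delta n .
$$
Let $I^k=\mathbf 1\{b^k(z^k)=2\}$, and add $2\sum_kI^k$ to both sides. We have
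$$
\langle W^\ast,X^k\rangle+2I^k\ge1+\overline\chi(z^k),\qquad \langle W^k,X^k\rangle+2I^k=b^k(z^k),\qquad\langle W^k,Y^k\rangle\ge b^k(z^{\rm E}_{n+k}).
$$
By (5), $(1+\delta)\,\mathbb E\langle W^\ast,Y^k\rangle\le1+6\delta$. Hence
$$
\frac1n\sum_k\mathbb E\,\overline\chi(z^k)\le15\delta+\frac1n\sum_k\mathbb E\big[b^k(z^k)-b^k(z^{\rm E}_{n+k})\big].\tag{6}
$$

**The optimality gap.** Apply (4) to $\pi^k$ and $r^\mu$ with the expectation under $\widehat P$, and use $2H\sqrt y\le\beta y+H^2/\beta$. Then Lemma 5.3 and (6) give
$$
\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\rm E},\widehat\pi)\le\frac1n\sum_k\mathbb E\big[J(\pi^{\rm E},\widetilde r^k)-\widehat J(\pi^k,\widetilde r^k)\big]+15\beta H\delta+\frac{H^3}\beta+\frac{4H}{\sqrt n}.
$$

The planner ensures $\widehat J(\pi^k,\widetilde r^k)\ge\widehat J(\pi^{\rm E},\widetilde r^k)-\delta$, and $\|\widetilde r^k\|_\infty\le3\beta$. Apply (4) to $\pi^{\rm E}$, now with the expectation under $P$. By (5), each summand is at most $\delta+12\beta H^2\sqrt\delta$.

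With $\beta=H^{1/2}\delta^{-1/4}$, the total is at most $33H^{5/2}\delta^{1/4}$. Taking $\delta=(\varepsilon/33)^4H^{-10}$ proves the claim, since $2n=O(d\log d/\delta^3)$. ∎

### 5.4 Proof of Proposition 4.6

We replace the updates of IMAP by cutting planes. Bertsimas and Vempala (2004) show how to find, in randomized polynomial time, a point of a well-bounded convex body such that every halfspace bounded by a hyperplane through it contains at most $2/3$ of the volume.

Let $\mathcal W=\mathcal W_1$ be the set of all $w=(\theta',\mu')$. It is a convex body of dimension at most $2dH$. In round $k$, choose such a point $w^k$ of $\mathcal W_k$ and plan with accuracy $\varepsilon/H$. In one deployment, using fresh demonstrations, average independent copies of $(\widehat g_h^k,\widehat\zeta_h^k)_h$ to obtain a vector $\overline g^k$. Set
$$
\mathcal W_{k+1}=\{w\in\mathcal W_k:(w-w^k)^\top\overline g^k\ge0\}.
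$$
By (3) and Hoeffding's inequality, polynomially many copies ensure with high probability that
$$
L(\pi^k,\mu)\le2\varepsilon+\big((\theta,\mu)-w^k\big)^\top\overline g^k\quad\text{for all }\mu .
$$

After round $k$, minimize the convex function $\max_{w\in\mathcal W}\sum_{j\le k}\lambda_j(w-w^j)^\top\overline g^j$ over $\lambda\in\Delta_k$, to accuracy $\varepsilon$. If the value found is at most $2\varepsilon$, stop and output the $\lambda$-mixture of the policies. Its gap is at most $4\varepsilon$.

Otherwise, the minimax theorem gives a $w\in\mathcal W$ with $(w-w^j)^\top\overline g^j>\varepsilon$ for all $j\le k$. For $w',w''\in\mathcal W$, we have $|(w'-w'')^\top\overline g^j|\le8H^2$. So $\mathcal W_{k+1}$ contains $(1-\tau)w+\tau\mathcal W$ with $\tau=\varepsilon/(8H^2)$. This keeps the body well bounded and forces $(2/3)^k\ge\tau^{2dH}$. The procedure thus stops within $O(dH\log(H/\varepsilon))$ rounds. Rescaling $\varepsilon$ completes the proof. ∎

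## 6 Proofs: Lower Bounds

### 6.1 Proof of Theorem 4.3(ii)

In this construction, a wrong action always leads to a trap. The traps are exponentially rare among terminal states, and their locations depend on a long secret about which the demonstrations reveal little.

Assume $d$ is large, and set
$$
D=\lfloor d^{1-\gamma/2}\rfloor,\qquad\Sigma=[\lfloor d^{\gamma/2}\rfloor],\qquad t=\lceil6/\gamma\rceil,\qquad M=\lfloor d^{\gamma/(4t)}\rfloor .
$$

**Lemma 6.1.** There are maps $f_e:\Sigma\to[M]$, indexed by $e\in[d]\times\{0,1\}$, with the following property. For any $\ell\le t$ distinct indices and any $\ell$ prescribed values, the fraction of $\sigma\in\Sigma$ at which the maps take these values lies in $[\frac12M^{-\ell},\frac32M^{-\ell}]$.

*Proof.* See Appendix B.1.

**Construction.** Label $D|\Sigma|\le d$ of the simulators by pairs $(j,\sigma)\in[D]\times\Sigma$, and let the others duplicate the first.

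- At step 1, every simulator moves to a uniform context $i\in[d]$.
- At step 2, the action $a\in\{0,1\}$ leads to the state $e=(i,a)$.
- At each step $h=3,\dots,H-1$, simulator $(j,\sigma)$ appends $(j,f_e(\sigma))$ to the state.
- At step $H$, the state stays fixed.

Draw independent uniform bits $a^\ast(i)$ and independent uniform symbols $\sigma_{h,j}\in\Sigma$. For $3\le h<H$, let $\theta_h$ be uniform on $\{(j,\sigma_{h,j}):j\in[D]\}$. The expert plays $a^\ast(i)$.

A terminal state $(e,(j_h,m_h)_{h=3}^{H-1})$ with $e=(i,a)$ is a *trap* if $a\ne a^\ast(i)$ and $m_h=f_e(\sigma_{h,j_h})$ for every $h$. Let $\psi_H$ be zero at traps and the first unit vector elsewhere. Let $\psi_h=0$ for $h<H$. The gap of a policy is then its probability of choosing $a\ne a^\ast(i)$.

**Analysis.** Consider the learner, followed by its policy up to the decision at a fresh context. In the *null run*, all evaluations of $\psi$ are answered as if there were no traps. The real and null runs agree until a trap is evaluated.

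In the null run, the learner's view is independent of $a^\ast(i)$ for every context absent from the demonstrations. It therefore errs with probability at least $\frac12(1-d^{-\gamma})$.

Let $\mathcal E$ be the event that, for each $(h,j)$, fewer than $t$ demonstrations display $j$ at step $h$. Then
$$
\mathbb P(\mathcal E^c)\le HD\,(N_1/D)^t\le d^2(2d^{-\gamma/2})^t\le2^t/d .
$$

Condition on the demonstrations, $a^\ast$, the fresh context and the learner's coins. This fixes the queries of the null run. The symbols $\sigma_{h,j}$ remain independent, and each is uniform subject to the values $f_e(\sigma_{h,j})$ shown in the demonstrations.

On $\mathcal E$, each symbol has at most $t-1$ such constraints, all with indices of the form $(i,a^\ast(i))$. A trap has an index that is not of this form. By Lemma 6.1, each coordinate of a query with such an index matches with probability at most $3/M$. For large $d$, each query is thus a trap with probability at most
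$$
(3/M)^{H-3}\le d^{-\gamma H/(20t)} .
$$

Take $c=\gamma/(40t)$. By a union bound over the queries, the expected gap is at least
$$
\tfrac12(1-d^{-\gamma})-2^t/d-d^{-cH},
$$
which exceeds $1/3$ for large $d$. ∎

### 6.2 Proof of Theorem 4.5

Let $\mathbb U=(\mathbb G\setminus\{1\})\times\mathbb G$. The *slope* of $(u,v)\in\mathbb U$ is the $t\in\mathbb Z_q$ with $v=u^t$. Let $\mathrm{Enc}(t)$ be the uniform distribution on pairs of slope $t$. It can be sampled from $\mathsf g^t$ alone, as $(\mathsf g^\rho,(\mathsf g^t)^\rho)$ with $\rho$ uniform and nonzero.

The two simulators are labelled $b\in\{0,1\}$, and they coincide unless stated otherwise. There is an absorbing state *dead*.

**A gate.** A gate has a uniform secret key $\sigma=\sum_{j<\kappa}2^jb_j\in\{0,\dots,q-1\}$ and the public value $y=\mathsf g^\sigma$. It takes $\kappa+3$ steps.

1. *Entry.* From a fixed state, draw a uniform bit $a^\ast$ and a uniform $t_0\ne\sigma$. Move to $(c_0,c_1)$, where $c_{a^\ast}\sim\mathrm{Enc}(t_0)$ and $c_{1-a^\ast}\sim\mathrm{Enc}(\sigma)$ independently. This needs only $y$, because $\mathsf g^{t_0}$ is uniform on $\mathbb G\setminus\{y\}$.
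2. *Decision.* Action $a$ leads to the state $c_a$.
3. *Decryption.* At each of $\kappa$ steps $j=0,\dots,\kappa-1$, simulator $b$ draws a uniform nonzero $\rho$ and applies
$$
(u,v)\longmapsto\big(u^{2\rho},(vu^{-b})^\rho\big).
$$
The true mixture puts all its weight on $b=b_j$.
4. *Exit.* The agent dies if $v=1$. Otherwise it moves to a fixed exit state.

A decryption step turns a pair of slope $t$ into a fresh sample of $\mathrm{Enc}((t-b)/2)$. Starting from slope $t$, the slope after $j$ true steps is
$$
\big(t-(\sigma\bmod2^j)\big)/2^j\in\mathbb Z_q.\tag{7}
$$
So the agent dies exactly when it picks the pair of slope $\sigma$. The expert picks the other pair, which is $c_{a^\ast}$.

A *passage* is the record $(c_0,c_1,a^\ast,o_1,\dots,o_\kappa)$ of the expert crossing a gate, where $o_j$ is the state after $j$ decryption steps. In an *ideal passage*, all these components are independent and uniform.

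**Lemma 6.2 (Demonstrations Are Pseudorandom).** Given $y$, polynomially many independent passages through a gate are computationally indistinguishable from the same number of ideal passages.

*Proof.* See Appendix B.2.

In both families, the exit of the last gate is the *goal*, reached at step $H$. We set $\psi_H=(1,0)$ at the goal and $\psi=0$ everywhere else. Hence $\mathbf D_{\mathcal R}(\pi^{\rm E},\pi)=1-\mathbb P_\pi(\text{goal})$.

**Part (i).** Use one gate, so that $H=\kappa+4$. Sufficient coverage with constant $1$ means that the empirical mean of $\sum_{s'}\phi_h\phi_h^\top$ dominates its mean under the expert. At decryption steps, this matrix is $I/(q-1)$. The entry step has only one state, and at all remaining steps the matrix has all entries equal to one. It thus depends only on $h$, so every dataset has sufficient coverage.

Given $N_1+1$ passages, train the learner on the first $N_1$. Run its policy on the pair $(c_0,c_1)$ of the last passage, and accept if it chooses the recorded $a^\ast$. With real passages, the acceptance probability equals the probability of reaching the goal. With ideal passages, it is $1/2$. Lemma 6.2 gives the lower bound.

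On a failed trajectory, the last slope is $0$. If the slope after a step is known to be $t'$, the slope before it is $2t'+b_j$. Testing the two candidates against the recorded state reveals $b_j$. Working backwards recovers $\sigma$.

**Part (ii): construction.** Let $T=\kappa^{\lceil3/\gamma\rceil}$. The MDP consists of a *door* followed by $T+1$ blocks of $\kappa$ gates each. All keys are independent.

The door has a uniform key $\sigma_0$ and the public value $y_0=\mathsf g^{\sigma_0}$. The agent first types $\kappa$ bits. In the next step, it dies unless they spell the integer $\sigma_0<q$, which is checked using $y_0$. Then come $\kappa$ verification steps. At the $j$-th, simulator $b$ kills the agent unless $b$ equals the $j$-th typed bit. The true mixture selects the $j$-th bit of $\sigma_0$, and the expert types $\sigma_0$. The verification steps make the door nearly useless in any model whose weights do not reveal $\sigma_0$, which keeps planning easy.

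Since $H=O(T\kappa^2)\le T^{1+\gamma}$ for large $\kappa$, we have $H^{1-\gamma}\le T$.

**Part (ii): the planner.** In any model, a value equals the goal reward $r_\ast\in[-1,1]$ times the probability of reaching the goal.

At a gate decision, the action values are $r_\ast p_ap'$. Here $p_a$ is the probability of surviving the current gate, and $p'\in[0,1]$ does not depend on $a$. Estimating $p_0$ and $p_1$ by simulation gives an $\varepsilon$-greedy choice.

At a typing state, the action values lie between $0$ and $r_\ast p$, where $p$ is the probability that the model's verification weights generate $\sigma_0$. The planner draws $\lceil1/\varepsilon\rceil$ strings from these weights and tests them against $y_0$. If it finds $\sigma_0$, it types the correct next bit when $r_\ast\ge0$ and the incorrect bit otherwise. This choice is greedy. If it does not find $\sigma_0$, it acts arbitrarily. The expected loss is at most $p(1-p)^{1/\varepsilon}\le\varepsilon$.

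**Part (ii): hardness.** Regard one episode of the output policy as deployment $T+1$. Let $F_0$ be the event that the experimenter ever types $\sigma_0$. For $1\le\ell\le T+1$, let $F_\ell$ be the event that none of $F_0,\dots,F_{\ell-1}$ occurs and some episode of deployment $\ell$ survives block $\ell$. If none of these events occurs, the final episode misses the goal. It suffices to show that their total probability is negligible.

Until the experimenter types $\sigma_0$, its episodes can be simulated from the public values. So $F_0$ amounts to computing a discrete logarithm, which has negligible probability under Assumption 4.4.

Now fix $\ell\ge1$ and the index $e$ of an episode in deployment $\ell$. Consider a distinguisher that receives the public value and $N_1+1$ passages for each gate of block $\ell$. It proceeds as follows.

1. It chooses all other keys itself, and builds the demonstrations using the first $N_1$ passages of each gate in block $\ell$.
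2. It runs the experimenter and deployments $1,\dots,\ell-1$, rejecting as soon as one of $F_0,\dots,F_{\ell-1}$ occurs. No transition inside block $\ell$ is needed for this.
3. It runs only episode $e$ of deployment $\ell$. At each gate of block $\ell$, it shows the pair $(c_0,c_1)$ of the unused passage. If the action differs from the recorded $a^\ast$, it rejects. Otherwise it shows the rest of the passage and continues.
4. It accepts if the episode survives block $\ell$.

With real passages, it accepts with exactly the probability that $F_\ell$ occurs and episode $e$ survives the block. With ideal passages, each recorded action in step 3 is independent of everything shown before it, so it accepts with probability at most $2^{-\kappa}$. By Lemma 6.2, applied to one gate at a time, the two probabilities differ negligibly.

Assumption 4.4 is nonuniform, so this applies to the worst pair $(\ell,e)$ for each $\kappa$. A union bound over the polynomially many pairs completes the proof. ∎

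## 7 Conclusion

For mixtures of simulators, online and offline GAIL both need a number of demonstrations that is only logarithmic in $d$, but their computational costs differ sharply. Online GAIL reduces efficiently to planning. Efficient offline GAIL needs nearly $d$ demonstrations with list access. With sampling access, it is impossible under the decisional Diffie–Hellman assumption. Coverage of the expert therefore does not ensure that a dataset can be used efficiently.

Our lower bounds use exponentially large state spaces and do not exclude running times polynomial in the number of states. We have also not optimized the exponents of $H$ and $1/\varepsilon$. It remains open whether the query bound of Theorem 4.3(ii) has a counterpart for explicit reward features under a standard cryptographic assumption.

## A Proofs of Supporting Lemmas: Analysis of the Algorithms

### A.1 Proofs of Lemmas 5.1–5.3

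*Lemma 5.1.* By the Bellman equation in the model $(\theta',\mu')$, the expression in brackets equals $r_h^\mu(z_h)+P_hV_{h+1}(z_h)-V_h(s_h)$. Its expectations telescope over $h$. ∎

*Lemma 5.2.* The Gibbs variational inequality gives
$$
\alpha\sum_k\langle p,G^k\rangle-\mathrm{KL}(p\|p^1)\le\log\big\langle p^1,e^{\alpha\sum_kG^k}\big\rangle=\sum_k\log\big\langle p^k,e^{\alpha G^k}\big\rangle .
$$
Part (a) follows from Hoeffding's lemma. Part (b) follows from $e^y\le1+y+y^2$ for $y\le1$. ∎

*Lemma 5.3.* Let $\eta=1/(2\sqrt n)$. Projection is nonexpansive, so
$$
2\eta(\mu_h-\mu_h^k)^\top\widehat\zeta_h^k\le\|\mu_h-\mu_h^k\|_2^2-\|\mu_h-\mu_h^{k+1}\|_2^2+4\eta^2 .
$$
Summing gives $\sum_k(\mu_h-\mu_h^k)^\top\widehat\zeta_h^k\le2\sqrt n$ for every $\mu_h$ in the unit ball. The sum $\sum_k(\mu_h^k)^\top(\zeta_h^k-\widehat\zeta_h^k)$ has mean zero. By orthogonality, $\mathbb E\|\sum_k(\zeta_h^k-\widehat\zeta_h^k)\|_2\le2\sqrt n$. Adding these bounds over $h$ proves the lemma. ∎

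### A.2 Proof of Lemma 5.4

Define $p_\mu$ as the prior with each Gaussian recentered at $\mu_h$ or $\theta_h$. In the mixture case, draw the $m$ vertices from $\theta_h$ instead of uniformly.

Per step, the KL divergence is at most $1/\nu+4H^2B^2/\nu$ under Assumption 2.2 and at most $1/\nu+m\log d$ under Assumption 2.1. Since $m\le17H\log N$, the total is at most $\Lambda$ in both cases.

Let $E_h=\widetilde Q_h^\omega-Q_h$, and let $E_h'$ be the same difference before clipping. Then
$$
E_h'=P_h(\widetilde V^\omega_{h+1}-V_{h+1})+\xi_h,\qquad \xi_h=\psi_h^\top(\widetilde\mu_h-\mu_h)+(\phi_h\widetilde V^\omega_{h+1})^\top(\widetilde\theta_h-\theta_h).
$$
Thus the error from later steps passes through the true kernel, which does not amplify it.

Condition on the parameters of steps after $h$. Then $\widetilde V^\omega_{h+1}$ is fixed and bounded by $2H$. The two terms of $\xi_h(z)$ are independent and centered, and each is sub-Gaussian with variance proxy $\nu/2$. In the mixture case this follows from Hoeffding's lemma and $4H^2/m\le\nu/2$.

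Since $|Q_h|\le H$, clipping satisfies
$$
|E_h|\le|E_h'|,\qquad|E_h-E_h'|\le(|E_h'|-H)_+ .
$$
By Jensen's inequality and backward induction, for every $\lambda>0$,
$$
\mathbb E\cosh(\lambda E_h'(z))\le e^{\lambda^2\nu/2}\max_{z'}\mathbb E\cosh(\lambda E_{h+1}'(z'))\le e^{\lambda^2\nu H/2}.
$$
Use $y_+\le e^{\lambda y}/\lambda$ and $e^{|y|}\le2\cosh y$, with $\lambda=1/\nu$. This gives
$$
\mathbb E|E_h(z)-E_h'(z)|\le2\nu e^{-H/(2\nu)}=2\nu/N\le H/N .
$$
As $\mathbb E\xi_h(z)=0$, it follows that $\|\mathbb EE_h\|_\infty\le\|\mathbb EE_{h+1}\|_\infty+H/N$. Iterating from $E_{H+1}=0$ proves the lemma. ∎

## B Proofs of Supporting Lemmas: Lower Bounds

### B.1 Proof of Lemma 6.1

Choose the maps independently and uniformly at random. For fixed indices and values, the number of matching symbols is binomial with mean $|\Sigma|M^{-\ell}\ge d^{\gamma/4}/2$. By the Chernoff bound, it deviates from its mean by more than half of that mean with probability at most $2\exp(-d^{\gamma/4}/24)$. There are at most $t(2dM)^t$ choices of indices and values. For large $d$, all the conditions therefore hold simultaneously with positive probability. ∎

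### B.2 Proof of Lemma 6.2

We first record a standard consequence of Assumption 4.4.

$(\ast)$ *For uniform $t$, and given $\mathsf g^t$, polynomially many independent samples of $\mathrm{Enc}(t)$ are indistinguishable from independent uniform elements of $\mathbb U$.*

Indeed, both kinds of sample can be generated from $\mathsf g^t$. A Diffie–Hellman challenge $(\mathsf g^t,\mathsf g^\rho,Z)$ supplies a pair $(\mathsf g^\rho,Z)$ that is within statistical distance $1/q$ of one kind or the other. Replacing one sample at a time proves $(\ast)$.

We now change the passages in three steps.

First, in each passage, draw $t_0$ uniformly from all of $\mathbb Z_q$, still recording the bit $a^\ast$. This costs statistical distance $1/q$ per passage.

Second, one passage at a time, replace $(c_{a^\ast},o_1,\dots,o_\kappa)$ by independent uniform pairs. By (7), these pairs are, given $t_0$ and $\sigma$, independent samples of $\mathrm{Enc}((t_0-(\sigma\bmod2^j))/2^j)$ for $j=0,\dots,\kappa$. A reduction chooses $\sigma$ itself and generates all other components. It takes $\kappa+1$ challenge samples from $(\ast)$ and applies to the $j$-th the map
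$$
(u,v)\longmapsto\Big(u,\big(vu^{-(\sigma\bmod2^j)}\big)^{1/2^j}\Big),
$$
with the exponent computed in $\mathbb Z_q$. This map sends $\mathrm{Enc}(t_0)$ to the required distribution. It is also a bijection of $\mathbb U$, so it preserves the uniform distribution. The replacement is therefore undetectable.

Third, the key now enters only through $y$ and the independent samples $c_{1-a^\ast}\sim\mathrm{Enc}(\sigma)$. Apply $(\ast)$ with $t=\sigma$ to make these uniform as well. All pairs are now independent and uniform whatever the value of $a^\ast$, so the passages are ideal. ∎
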